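\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\oa}{\overline a}
\newcommand{\omu}{\overline\mu}
\newcommand{\onu}{\overline\nu}
\newcommand{\oka}{\overline\kappa}
\newcommand{\ual}{\underline\alpha}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\B}[1]{\boldsymbol{#1}}

\title{Existence and Nonexistence of Optimal Controls for a\\ Reaction-Diffusion Epidemic Model with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

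\begin{document}
\maketitle

\begin{abstract}
We study the control problem of Bongarti, Parkinson and Wang for a reaction-diffusion SIR model in which noncompliance with public health measures is itself contagious. Their existence theorem is stated for all data. We show that it fails in that generality, and we find the time horizon at which it first fails. Assume equal diffusion coefficients and a cost that is linear in infections and noncompliance and quadratic in the controls. Let $\cR$ bound the reproduction number, let $\iota$ bound the initial prevalence, and measure time in infectious periods. If $\cR<1$ and $\iota\le(1-\cR)^2/\cR$, optimal controls exist on every horizon. If $\cR>1$, they exist for all values of the other parameters below the critical horizon
\[
\frac{\log(1/\iota)-\log\log(1/\iota)+2\log(\cR-1)}{\cR-1}+o(1),\qquad \iota\to0,
\]
and this is sharp up to the term $o(1)$. For arbitrary diffusion coefficients we characterize, for nontrivial data, the weakly convergent controls whose states converge. We also prove a Pontryagin principle for the relaxed problem and an existence criterion for general $C^1$ state costs.
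\end{abstract}

\section{Introduction}

A non-pharmaceutical intervention (NPI) protects those who follow it, and the willingness to follow it changes during an epidemic. The models in \cite{BGH,PW} describe this by letting noncompliance pass from person to person alongside the disease. Bongarti, Parkinson and Wang \cite{BPW} added three distributed controls to the reaction-diffusion model of \cite{PW}. Their main theorem asserts that the control-to-state map is weak-to-strong continuous. From it they deduce that optimal controls always exist \cite[Theorem 3.2, Proposition 3.3]{BPW}, and they go on to derive stationarity conditions.

An NPI acts on both parties to a contact, so the equations are quadratic in one control. Squares do not commute with weak limits, and this obstructs the passage to the limit in \cite[Lemma 3.2]{BPW}. The difficulty is noted in later work of Ngo, Parkinson and Wang on an ODE version of the model. They prove existence after imposing a fixed bound on the total variation of the controls \cite[Theorem 3.1]{NPW}. Nonconvex lockdown problems for a single population are treated by dynamic programming in \cite{CGLZ}. To our knowledge, it has not been decided whether the problem of \cite{BPW}, with merely measurable controls, always has a solution.

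We show that it does not, and we replace the existence theorem with a sharp one. Our main result, Theorem \ref{main}, concerns equal diffusion coefficients and the type of cost used in the simulations of \cite{BPW}. Let $\cR>1$ bound the reproduction number, let $\iota$ bound the initial prevalence, and let $\tau$ be the horizon in infectious periods. As $\iota\to0$, the threshold is
\[
\iota\,\tau\, e^{(\cR-1)\tau}=(1+o(1))(\cR-1).
\]
Below it, optimal controls exist and are continuous, and minimizing sequences are strongly precompact. This holds however cheap the controls are and however fast noncompliance spreads. Above it, every domain carries a problem with no optimal control. These examples have large diffusion and a small compliant population.

Several of our tools are classical. Relaxed controls are due to Young and Warga \cite{Warga}. Deciding existence through the maximum principle for the relaxed problem is the approach of Lou \cite{Lou1,Lou2}, and Pedregal and Tiago \cite{PT} use moments for dynamics that are quadratic in the control. Our a priori bound is the duality argument of \cite{Pierre,PW}. Lemma \ref{homog} is modeled on the large diffusion theory of Conway, Hoff and Smoller \cite{CHS} and uses a parabolic form of Goh's transformation \cite{Goh}. The barrier in Lemma \ref{chatter} is of the kind used for dead cores \cite{BSS}. The new ingredients are the adjoint estimate in Lemma \ref{sign} and the construction that matches it.

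We first recall the model. Section \ref{sec:wp} treats wellposedness and continuity of the state. Section \ref{sec:oc} states the main theorem, derives optimality conditions and proves existence. Section \ref{sec:ex} contains the counterexamples, and section \ref{sec:end} lists what remains open.

\subsection{The Model}

Let $S,I,R$ be the compliant susceptible, infectious and recovered densities, and $S^*,I^*,R^*$ their noncompliant counterparts. Put $N=S+I+R$, $N^*=S^*+I^*+R^*$ and $Y=N+N^*$. A control is a measurable map
\[
u=(\alpha,\mu,\nu):Q_T\to U:=[\ual,1]\times[0,\omu]\times[0,\onu],\qquad Q_T=\Omega\times(0,T).
\]
Here $\alpha$ is the strength of the NPI, $\mu$ lowers the transmission rate of noncompliance, and $\nu$ is the rate of return to compliance. Write $a=1-\alpha$, $q=a^2$, $\oa=1-\ual$ and
\[
\Lambda=\beta(qI+aI^*),\qquad \Lambda^*=\beta(aI+I^*),\qquad \kappa=(\omu-\mu)N^*.
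\]
The system of \cite{BPW} is
\begin{equation}\label{sys}
\begin{aligned}
(\partial_t-d_1\Delta)S&=\xi b-\Lambda S-\kappa S+\nu S^*-\delta S,\\
(\partial_t-d_2\Delta)I&=\Lambda S-\gamma I-\kappa I+\nu I^*-\delta I,\\
(\partial_t-d_3\Delta)R&=\gamma I-\kappa R+\nu R^*-\delta R,\\
(\partial_t-d_4\Delta)S^*&=(1-\xi)b-\Lambda^*S^*+\kappa S-\nu S^*-\delta S^*,\\
(\partial_t-d_5\Delta)I^*&=\Lambda^*S^*-\gamma I^*+\kappa I-\nu I^*-\delta I^*,\\
(\partial_t-d_6\Delta)R^*&=\gamma I^*+\kappa R-\nu R^*-\delta R^*.
\end{aligned}
\end{equation}
Throughout, $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain, and all equations carry zero flux boundary conditions. The constants $d_j,\beta,\gamma,\delta,\omu,\onu$ are positive, $\xi\in[0,1]$ and $\ual\in[0,1)$. The birth rate $b$ and the initial data $y_0$ are bounded and nonnegative. We abbreviate \eqref{sys} as $y_t-D\Delta y=F(y,u)$, with $y=(S,I,R,S^*,I^*,R^*)$ and $F=(f_1,\dots,f_6)$.

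\section{Global wellposedness with fixed relaxed controls}\label{sec:wp}

A \emph{relaxed control} is a measurable family $\pi=(\pi_{x,t})$ of probability measures on $U$. The controls above, which we call \emph{ordinary}, are the families of Dirac masses. We write $\pi_k\to\pi$ if $\int_{Q_T}\int_Uh\,d\pi_k\to\int_{Q_T}\int_Uh\,d\pi$ for all $h\in L^1(Q_T;C(U))$. In this topology the relaxed controls form a compact metrizable space in which the ordinary controls are dense \cite[Chap.~IV]{Warga}. If ordinary controls converge to an ordinary control $u$, they converge in every $L^p$, $p<\infty$: take $h(x,t,u')=|u'-u(x,t)|^p$.

A function of $u$ evaluated at $\pi$ means its $\pi$-average. Thus $F(y,\pi)$ is still given by \eqref{sys}, where now $v=(a,q,\mu,\nu)$ is the average of $(1-\alpha,(1-\alpha)^2,\mu,\nu)$. It is affine in these \emph{moments}. The pair $(a,q)$ ranges over
\[
\mathcal V=\{(a,q):a^2\le q\le\oa a\}.
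\]

Solutions are bounded weak (equivalently, mild) solutions. We use standard properties of the Neumann heat semigroup \cite{Ouhabaz}. It is self-adjoint on $L^2$, improves positivity, fixes constants, and contracts every $L^p$. Moreover, if $\av f$ is the mean over $\Omega$ and $\lambda_\Omega$ is the first positive Neumann eigenvalue, then
\begin{equation}\label{heat}
\|e^{t\Delta}f\|_\infty\le C(1+t^{-n/(2p)})\|f\|_p,\qquad \|e^{t\Delta}(f-\av f)\|_\infty\le Ce^{-\lambda_\Omega t}\|f\|_\infty .
\end{equation}
A self-adjoint semigroup that contracts every $L^p$ has maximal regularity \cite{Lamberton}. That is, for $1<p<\infty$ and $t\le T$, the solution of $\varphi_t-d\Delta\varphi=\theta$, $\varphi(0)=0$ satisfies
\begin{equation}\label{maxreg}
\|\varphi_t\|_{L^p(Q_t)}+\|\Delta\varphi\|_{L^p(Q_t)}+\sup_{s\le t}\|\varphi(s)\|_p\le C\|\theta\|_{L^p(Q_t)}.
\end{equation}

\begin{theorem}\label{wp}
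For each relaxed control $\pi$, system \eqref{sys} has a unique solution $y=\cS(\pi)$ on $Q_T$. It is nonnegative. It is bounded uniformly in $\pi$, in $\xi$, and for $(y_0,b)$ in bounded subsets of $L^\infty$.
\end{theorem}

\begin{proof}
The map $F$ is locally Lipschitz in $y$, uniformly in $\pi$, and $f_j\ge0$ when $y\ge0$ and $y_j=0$. So there is a unique nonnegative local solution, and it suffices to bound it.

For each $k\le6$ we have $f_1+\dots+f_k\le b+\onu Y$. Fix $p\in(1,\infty)$ and a bounded $\theta\ge0$ with $\|\theta\|_{L^{p'}(Q_t)}\le1$. Let $\varphi\ge0$ solve $-\varphi_t-d_k\Delta\varphi=\theta$ and vanish at time $t$. Testing the first $k$ equations with $\varphi$ and adding,
\[
\int_{Q_t}y_k\theta\le\sum_{j\le k}\int_\Omega y_j(0)\varphi(0)+\int_{Q_t}(b+\onu Y)\varphi+\sum_{j<k}\int_{Q_t}y_j(\varphi_t+d_j\Delta\varphi).
\]
By \eqref{maxreg} and induction on $k$, $\|Y\|_{L^p(Q_t)}\le C(1+\int_0^t\|Y(s)\|_p\,ds)$. The part of this integral over $s>t-h$ is at most $h^{1/p'}\|Y\|_{L^p(Q_t)}$, and is absorbed for a small fixed $h$. Finitely many steps of length $h$ then bound $Y$ in $L^p$. Since $p$ is arbitrary and $F$ is quadratic, $F$ is bounded in every $L^p$, $p<\infty$. Duhamel's formula and \eqref{heat}, with $p>1+n/2$, bound $y$ in $L^\infty$.
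\end{proof}

The next result is the correct form of \cite[Theorem 3.2]{BPW}.

\begin{theorem}\label{cont}
Let $1\le p<\infty$.
\begin{itemize}
\item[(i)] If $\pi_k\to\pi$, then $\cS(\pi_k)\to\cS(\pi)$ in $L^p(Q_T)^6$.
\item[(ii)] Suppose $S_0\not\equiv0$ and $I_0\not\equiv0$, and let ordinary controls $u_k$ converge weakly in $L^2$ to $u$. Then $\cS(u_k)\to\cS(u)$ in $L^p(Q_T)^6$ if and only if $\alpha_k\to\alpha$ strongly in $L^2(Q_T)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The states are bounded in $L^\infty(Q_T)\cap L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$. By the Aubin--Lions lemma they are precompact in $L^2$, hence in $L^p$. The moments converge weakly-$*$ and $F$ is affine in them, so every limit solves the system for $\pi$. Uniqueness concludes.

(ii) Each subsequence has a further subsequence that converges to some $\pi$. The moments of $\pi$ are $(a,q,\mu,\nu)$ with $a=1-\alpha$, and $\|\alpha_k-\alpha\|_2^2\to\int(q-a^2)$ along this subsequence. If $q=a^2$, then $\cS(\pi)=\cS(u)$. Conversely, if $\cS(\pi)=\cS(u)$, the first equation gives $(q-a^2)SI=0$. Now $S\ge e^{-Ct}e^{td_1\Delta}S_0>0$, and likewise $I>0$. Hence $q=a^2$.
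\end{proof}

\section{Optimal Control}\label{sec:oc}

\subsection{Existence of optimal control}

We minimize
\[
J(u)=\int_{Q_T}\big(\ell(y)+g(u)\big)\,dx\,dt,\qquad y=\cS(u),
\]
with $\ell$ and $g$ continuous. This covers all the functionals of \cite{BPW}. An \emph{optimal control} is always an ordinary one. A minimizer among relaxed controls is called a \emph{relaxed minimizer}.

\begin{proposition}\label{relax}
A relaxed minimizer exists, and $\min_\pi J(\pi)=\inf_uJ(u)$. If all relaxed minimizers are ordinary, then every minimizing sequence has a subsequence that converges to an optimal control in every $L^p$, $p<\infty$.
\end{proposition}

\begin{proof}
By Theorem \ref{cont}(i), $J$ is continuous on the compact space of relaxed controls, in which the ordinary ones are dense. Every limit point of a minimizing sequence is a relaxed minimizer.
\end{proof}

From now on the control cost is
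\begin{equation}\label{g}
g(u)=\frac{\zeta_1}2(\alpha-\alpha_0)^2+\frac{\zeta_2}2\mu^2+\frac{\zeta_3}2\nu^2,\qquad \zeta_j>0,\quad \alpha_0\in[0,\ual].
\end{equation}
Our main concern is the state cost
\begin{equation}\label{ell}
\ell(y)=\lambda_1(I+I^*)+\lambda_2N^*,\qquad\lambda_1,\lambda_2\ge0.
\end{equation}
The two concrete functionals in \cite{BPW} have this form, with $\alpha_0=\ual$ and $\alpha_0=0$.

\begin{definition}
Let $\cR,\tau>0$ and $\iota\in(0,1]$. The class $\cC(\cR,\iota,\tau)$ consists of all problems with costs \eqref{g}, \eqref{ell} and a common diffusion coefficient $d$ such that, with $M=\cR(\gamma+\delta)/\beta$,
\[
Y_0\le M,\qquad b\le\delta M,\qquad I_0+I_0^*\le\iota M,\qquad(\gamma+\delta)T=\tau.
\]
The domain, the weights and all other parameters are free.
\end{definition}

Put $r=\cR-1$, $E_c(t)=\int_0^te^{cs}ds$ and
\begin{equation}\label{Theta}
\Theta=\cR\iota\int_0^\tau e^{rs}\min\Big\{e^s,\frac{E_r(\tau-s)}{E_{-1}(\tau-s)}\Big\}\,ds.
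\end{equation}

\begin{theorem}[\bf Existence and nonexistence]\label{main}\
\begin{itemize}
\item[(a)] Suppose $\Theta<1$. Then every problem in $\cC(\cR,\iota,\tau)$ has an optimal control. All optimal controls are continuous in $Q_T$, and every minimizing sequence has a subsequence converging to one of them in every $L^p$, $p<\infty$. The hypothesis holds in each of the cases
\begin{equation}\label{suff}
\cR<1\ \text{ and }\ \iota\le\frac{(1-\cR)^2}{\cR};\qquad\qquad \cR>1\ \text{ and }\ \iota(\tau+2\cR^2)e^{r\tau}<r.
\end{equation}
\item[(b)] Let $\cR>1$, $\eta>0$ and $\ual\in[0,1)$. There is $\tau_0=\tau_0(\cR,\eta,\ual)$ such that, if
\[
\tau\ge\tau_0\quad\text{and}\quad\iota\tau e^{r\tau}\ge(1+\eta)r,
\]
then $\cC(\cR,\iota,\tau)$ contains a problem with this $\ual$ that has no optimal control. One may prescribe $\Omega$, $\xi$ and $\alpha_0$, and require $\lambda_1,\lambda_2>0$ and $\zeta_1=\zeta_2=\zeta_3$.
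\end{itemize}
\end{theorem}

Part (b) disproves \cite[Proposition 3.3]{BPW}. The two parts match as $\iota\to0$.

\begin{cor}[\bf Critical horizon]\label{crit}
Fix $\cR>1$. Let $\tau_c(\iota)$ be the infimum of those $\tau$ for which some problem in $\cC(\cR,\iota,\tau)$ has no optimal control. Then
\[
\tau_c(\iota)=\frac{\log(1/\iota)-\log\log(1/\iota)+2\log(\cR-1)}{\cR-1}+o(1)\qquad\text{as }\iota\to0.
\]
\end{cor}

\begin{proof}
By (a), $\iota(\tau_c+2\cR^2)e^{r\tau_c}\ge r$, so $\tau_c\to\infty$. By (b), for each $\eta>0$ we have $\iota\tau_ce^{r\tau_c}\le(1+\eta)r$ when $\iota$ is small. Hence $r\tau_ce^{r\tau_c}=(1+o(1))r^2/\iota$. Take logarithms.
\end{proof}

We prove (a) in the rest of this section and (b) in section \ref{sec:ex}.

\subsection{Optimality conditions}

In this subsection the $d_j$ are arbitrary and $\ell\in C^1([0,\infty)^6)$. The Hamiltonian is $H(y,u,\Phi)=\ell(y)+g(u)+\Phi\cdot F(y,u)$.

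\begin{theorem}[\bf Pontryagin principle]\label{pmp}
Let $\pi$ be a relaxed minimizer, let $y=\cS(\pi)$, and let $\Phi$ solve
\begin{equation}\label{adj}
-\Phi_t-D\Delta\Phi=H_y(y,\pi,\Phi),\qquad\Phi(T)=0.
\end{equation}
Then for a.e.\ $(x,t)$ the measure $\pi_{x,t}$ is concentrated on the minimizers of $H(y(x,t),\cdot,\Phi(x,t))$ over $U$.
\end{theorem}

\begin{proof}
System \eqref{adj} is linear with bounded coefficients, so it has a unique bounded solution. Given $\pi'$, put $\pi^\eps=\pi+\eps(\pi'-\pi)$ and $y^\eps=\cS(\pi^\eps)$. Gronwall's inequality gives $\|y^\eps-y\|_\infty\le C\eps$. Testing the equation for $y^\eps-y$ with $\Phi$,
\begin{align*}
0\le J(\pi^\eps)-J(\pi)&=\int_{Q_T}\big[H(y^\eps,\pi^\eps,\Phi)-H(y,\pi,\Phi)-H_y(y,\pi,\Phi)\cdot(y^\eps-y)\big]\\
&=\eps\int_{Q_T}\big[H(y,\pi',\Phi)-H(y,\pi,\Phi)\big]+o(\eps).
\end{align*}
Let $\pi'$ be the Dirac mass at $u'$ on an arbitrary measurable set and $\pi$ elsewhere. As $u'$ runs through a countable dense subset of $U$, we obtain $H(y,\pi,\Phi)\le\min_UH(y,\cdot,\Phi)$ a.e.
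\end{proof}

To make this explicit, put $a_0=1-\alpha_0\ge\oa$ and
\begin{gather*}
P=\Phi_I-\Phi_S,\quad P^*=\Phi_{I^*}-\Phi_{S^*},\quad W=\sum_{j=1}^3y_j(\Phi_{j+3}-\Phi_j),\quad W^*=\sum_{j=1}^3y_{j+3}(\Phi_{j+3}-\Phi_j),\\
A=\frac{\zeta_1}2+\beta SIP,\qquad B=\beta(SI^*P+S^*IP^*)-\zeta_1a_0,\qquad\sigma=\oa A+B.
\end{gather*}
Thus $P$ and $P^*$ are the marginal costs of infecting a compliant and a noncompliant person. The part of $H$ that depends on $u$ is
\[
Aa^2+Ba+\tfrac12\zeta_2\mu^2-\mu N^*W+\tfrac12\zeta_3\nu^2-\nu W^*.
\]
Let $\Pi$ denote projection onto an interval. For a relaxed minimizer the laws of $\mu$ and $\nu$ are Dirac masses, and the moments satisfy
\begin{equation}\label{min}
(a,q)\text{ minimizes }Aq+Ba\text{ over }\mathcal V,\qquad\mu=\Pi_{[0,\omu]}\frac{N^*W}{\zeta_2},\qquad\nu=\Pi_{[0,\onu]}\frac{W^*}{\zeta_3}.
\end{equation}
We call any solution $(y,\Phi,v)$ of \eqref{sys}, \eqref{adj} and \eqref{min} an \emph{extremal}. We shall use three consequences of \eqref{min}.
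\begin{itemize}
\item[(I)] If $A>0$, then $a=\Pi_{[0,\oa]}(-B/(2A))$ and $q=a^2$.
\item[(II)] If $B>0$ and $\sigma>0$, then $a=q=0$.
\item[(III)] If $A<0$, then $q=\oa a$, and $a$ minimizes $\sigma a$ over $[0,\oa]$.
\end{itemize}

The minimum condition already shows that existence can fail only in the presence of both infection and noncompliance.

\begin{proposition}\label{small}
Let the $d_j$ be arbitrary and $\ell\in C^1([0,\infty)^6)$. An optimal control exists if
\[
C\,\|I_0+I_0^*\|_\infty\big(\|N_0^*\|_\infty+(1-\xi)\|b\|_\infty\big)<\zeta_1.
\]
The constant $C$ depends on $\ell$, $\Omega$, $T$, the coefficients of \eqref{sys}, $U$, and an upper bound for $y_0$ and $b$, but not on $\xi$ or the $\zeta_j$.
\end{proposition}

\begin{proof}
Take a relaxed minimizer. The function $Aa^2+Ba$ has more than one minimizer on $[0,\oa]$ only if $A\le0$ and $\sigma=0$. In that case $P<0$ and $B\ge0$, so $\beta S^*IP^*\ge\zeta_1\oa$.

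Theorem \ref{wp} bounds $y$, and hence $\Phi$, independently of $\xi$ and the $\zeta_j$. Also $f_2,f_5\le C(I+I^*)$ and $f_4,f_5,f_6\le(1-\xi)b+CN^*$. By Gronwall's inequality, $I\le C\|I_0+I_0^*\|_\infty$ and $S^*\le C(\|N^*_0\|_\infty+(1-\xi)\|b\|_\infty)$. The hypothesis therefore excludes multiple minimizers, and the relaxed minimizer is ordinary.
\end{proof}

\subsection{The sign of the marginal cost of infection}

Assume now \eqref{ell} and a common diffusion coefficient $d$. Rescaling time preserves $\cC(\cR,\iota,\tau)$, so we take $\gamma+\delta=1$. Then $T=\tau$ and $\beta M=\cR$. Define
\[
\phi=\Phi_S-\Phi_R,\quad\psi=\Phi_I-\Phi_R,\quad\phi^*=\Phi_{S^*}-\Phi_{R^*},\quad\psi^*=\Phi_{I^*}-\Phi_{R^*},\quad G=\Phi_{R^*}-\Phi_R,
\]
so that $P=\psi-\phi$ and $P^*=\psi^*-\phi^*$. Subtracting rows of \eqref{adj} gives
\begin{equation}\label{red}
\begin{aligned}
(-\partial_t-d\Delta)\phi&=\kappa(\phi^*-\phi)-\delta\phi+\Lambda P,\\
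(-\partial_t-d\Delta)\phi^*&=\nu(\phi-\phi^*)-\delta\phi^*+\Lambda^*P^*,\\
(-\partial_t-d\Delta)\psi&=\kappa(\psi^*-\psi)-\psi+\lambda_1+\beta(qSP+aS^*P^*),\\
(-\partial_t-d\Delta)\psi^*&=\nu(\psi-\psi^*)-\psi^*+\lambda_1+\beta(aSP+S^*P^*),\\
(-\partial_t-d\Delta)G&=\lambda_2+(\omu-\mu)W-(\kappa+\nu+\delta)G,
\end{aligned}
\end{equation}
with zero terminal data. The first four equations do not contain $\lambda_2$ or $G$.

\begin{lem}\label{sign}
If $\Theta<1$, then $P\ge0$ and $P^*\ge0$ for every problem in $\cC(\cR,\iota,\tau)$ and every relaxed control.
\end{lem}

\begin{proof}
If $\lambda_1=0$, then $P=P^*=0$. Otherwise we divide by $\lambda_1$ and assume $\lambda_1=1$. From $(\partial_t-d\Delta)Y=b-\delta Y$ we get $Y\le M$. Hence $(\partial_t-d\Delta)(I+I^*)\le r(I+I^*)$, and
\begin{equation}\label{force}
0\le\Lambda,\Lambda^*\le\beta(I+I^*)\le\cR\iota e^{rt}.
\end{equation}

Write $\B\phi=(\phi,\phi^*)$, $\B\psi=(\psi,\psi^*)$ and $\B P=\B\psi-\B\phi$. Inequalities are componentwise. For $t\le s$ let $\mathcal E(t,s)$ be the evolution operator of the backward system
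\[
(-\partial_t-d\Delta)f=\kappa(f^*-f),\qquad(-\partial_t-d\Delta)f^*=\nu(f-f^*).
\]
This system is cooperative, so $\mathcal E(t,s)$ preserves nonnegativity. It also fixes $(1,1)$.

Let $t_0$ be the infimum of those $t\ge0$ with $\B P\ge0$ on $[t,T]$. Both components of $(-\partial_t-d\Delta)\B P$ equal $1+O(T-t)$, so $t_0<T$. On $[t_0,T]$, Duhamel's formula gives $\B\phi\ge0$, and hence $0\le\B P\le\B\psi$. The source terms
\[
1+\beta(qSP+aS^*P^*),\qquad1+\beta(aSP+S^*P^*)
\]
therefore lie between $1$ and $1+\cR\|\B\psi\|_\infty$. The upper bound and Gronwall's inequality give the first estimate below, and the lower bound gives the other two. For $t_0\le s<T$,
\[
\B\psi(s)\le E_r(T-s),\qquad\B\psi(t_0)\ge E_{-1}(T-t_0)\ge E_{-1}(T-s),\qquad\B\psi(t_0)\ge e^{-(s-t_0)}\mathcal E(t_0,s)\B\psi(s).
\]
Together they imply, pointwise in $\Omega$,
\[
\mathcal E(t_0,s)\B\psi(s)\le\min\Big\{e^s,\frac{E_r(T-s)}{E_{-1}(T-s)}\Big\}\B\psi(t_0).
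\]
By Duhamel's formula for $\B\phi$ and \eqref{force},
\[
\B\phi(t_0)\le\int_{t_0}^T\cR\iota e^{rs}\,\mathcal E(t_0,s)\B\psi(s)\,ds\le\Theta\B\psi(t_0).
\]
So $\B P(t_0)\ge(1-\Theta)E_{-1}(T-t_0)>0$. If $t_0$ were positive, the boundedness of $(-\partial_t-d\Delta)\B P$ would keep $\B P$ positive shortly before $t_0$. Hence $t_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemma \ref{sign}, $A\ge\zeta_1/2$. By (I) and \eqref{min}, every relaxed minimizer is ordinary and is a Lipschitz function of $(y,\Phi)$. The functions $y$ and $\Phi$ solve heat equations with bounded sources, so they are continuous in $Q_T$. Proposition \ref{relax} gives the remaining assertions.

It remains to check \eqref{suff}. If $\cR<1$, then $E_r\le E_{-1}/(1-\cR)$, so $\Theta<\cR\iota/(1-\cR)^2$. If $\cR>1$, then
\[
1-e^{-rt}\le1-e^{-\cR t}=(1-e^{-t})+e^{-t}(1-e^{-rt})\le(1-e^{-t})(1+\cR e^{-t}),
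\]
so $E_r(t)/E_{-1}(t)\le r^{-1}e^{rt}(1+\cR e^{-t})$. In \eqref{Theta} use the first entry of the minimum for $s\le r\tau/\cR$ and the second for larger $s$. This gives
\[
\Theta\le\iota e^{r\tau}+\frac{\cR\iota e^{r\tau}}r\Big(\frac\tau\cR+\cR\Big)\le\frac{\iota(\tau+2\cR^2)e^{r\tau}}r.\qedhere
\]
\end{proof}

\section{Counterexamples and Discussion}\label{sec:ex}

The examples rest on the following effect. A compliant susceptible person who will later stop complying may then start a costly chain of infections. It can be cheaper for that person to be infected now, so that $P<0$. Loosening the NPI also lets compliant people infect noncompliant ones, and this is harmful. The balance fixes an intermediate mean $a$. For that mean, infections among the compliant are greatest when $\alpha$ alternates between its extreme values.

We first reduce the problem to an ODE, and then make this reasoning exact.

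\subsection{Extremals for large diffusion}

Call an extremal \emph{homogeneous} if $y$, $\Phi$ and $v$ are independent of $x$. The set of homogeneous extremals does not depend on $d$ or $\Omega$. We regard $\sigma$ as a polynomial in $(y,\Phi)$ and put $c=\sigma_y\cdot\sigma_\Phi$. Explicitly,
\begin{equation}\label{c}
c=\beta^2S(\oa I+I^*)\big[S^*P^*+\oa SP-(\oa I+I^*)P\big]+\beta^2S^*I(SP-IP^*).
\end{equation}

\begin{lem}\label{homog}
Assume \eqref{g}, \eqref{ell}, a common diffusion coefficient $d$, and constant $b$ and $y_0$. Fix all data except $d$. Suppose that every homogeneous extremal satisfies
\begin{equation}\label{tri}
\max\big\{A,\ \min(B,\sigma),\ \min(-A,c)\big\}>0\quad\text{on }[0,T].
\end{equation}
Then for all large $d$ every extremal is homogeneous.
\end{lem}

\begin{proof}
Suppose there are nonhomogeneous extremals along a sequence $d\to\infty$. Constants below do not depend on $d$.

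\emph{Step 1: a homogeneous limit.} The maximum principle bounds $y$, and then $\Phi$, uniformly in $d$. So $\av y$ and $\av\Phi$ are uniformly Lipschitz in $t$. By \eqref{heat}, the functions $z=y-\av y$ and $\chi=\Phi-\av\Phi$ are $O(1/d)$ in $L^\infty$. Along a subsequence, $(y,\Phi)$ converges uniformly and $\av v$ converges weakly-$*$. The equations and the function minimized in \eqref{min} are affine in $v$, so the limit is a homogeneous extremal.

For this limit the left side of \eqref{tri} is at least $2c_0$, for some $c_0>0$. Let $\mathcal T$ be the set of times at which it has $\min(-A,c)\ge2c_0$. For large $d$ and $t\in\mathcal T$, case (III) holds throughout $\Omega$, and $c(\av y,\av\Phi)\ge c_0$. For $t\notin\mathcal T$, either $A\ge c_0$ throughout $\Omega$, or case (II) holds throughout $\Omega$.

\emph{Step 2: equations for the fluctuations.} Let $\|\cdot\|$ be the norm of $L^2(Q_T)$, and put
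\[
Z=\|z\|+\|\chi\|,\qquad\theta=(a-\av a)\mathbf 1_{\mathcal T}(t).
\]
The controls $\mu,\nu$ are Lipschitz functions of $(y,\Phi)$. So are $a,q$ at times outside $\mathcal T$, with a uniform constant. On $\mathcal T$ we have $q=\oa a$. Hence
\begin{equation}\label{vfl}
\|v-\av v-\theta\,(1,\oa,0,0)\|\le CZ.
\end{equation}
Let $\mathsf e(t)$ and $\mathsf f(t)$ be the values of $\sigma_y$ and $\sigma_\Phi$ at $(\av y,\av\Phi)$. They are uniformly Lipschitz. Since $(\partial_a+\oa\partial_q)F=\sigma_\Phi$ and $(\partial_a+\oa\partial_q)H_y=\sigma_y$, we obtain
\[
z_t-d\Delta z=\mathsf f\theta+k_1,\qquad-\chi_t-d\Delta\chi=\mathsf e\theta+k_2,\qquad\|k_1\|+\|k_2\|\le CZ,
\]
with $z(0)=\chi(T)=0$. All these functions have spatial mean zero.

Define $w,\tilde w$ by
\[
w_t-d\Delta w=\theta,\quad w(0)=0,\qquad\quad-\tilde w_t-d\Delta\tilde w=\theta,\quad\tilde w(T)=0,
\]
and let $Z_1^2=\|w\|^2+\|\tilde w\|^2$. The remainders $\rho=z-\mathsf fw$ and $\tilde\rho=\chi-\mathsf e\tilde w$ satisfy
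\begin{equation}\label{rho}
\rho_t-d\Delta\rho=k_1-\dot{\mathsf f}w,\qquad-\tilde\rho_t-d\Delta\tilde\rho=k_2+\dot{\mathsf e}\tilde w,\qquad\rho(0)=\tilde\rho(T)=0.
\end{equation}
The energy estimate and Poincar\'e's inequality give $\|\rho\|+\|\tilde\rho\|\le C(Z+Z_1)/d$. Thus $Z\le CZ_1$ for large $d$.

\emph{Step 3: the minimum condition.} By (III), $\sigma(y,\Phi)\theta\le0$. Expand $\sigma$ about $(\av y,\av\Phi)$, and use $\av\theta=0$ and $|\theta|\le1$:
\begin{equation}\label{mono}
CZ^2\ge\int_{Q_T}(\mathsf e\cdot z+\mathsf f\cdot\chi)\theta=\int_{Q_T}\tilde c\,(w+\tilde w)\theta+\int_{Q_T}(\mathsf e\cdot\rho+\mathsf f\cdot\tilde\rho)\theta.
\end{equation}
Here $\tilde c=\max(\mathsf e\cdot\mathsf f,c_0)$, which equals $\mathsf e\cdot\mathsf f$ on $\mathcal T$. Integration by parts and \eqref{rho} give
\[
\int_{Q_T}(\mathsf e\cdot\rho)\theta=\int_{Q_T}\tilde w\,(\partial_t-d\Delta)(\mathsf e\cdot\rho)=O(Z_1^2),\qquad
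\int_{Q_T}(\mathsf f\cdot\tilde\rho)\theta=\int_{Q_T}w\,(-\partial_t-d\Delta)(\mathsf f\cdot\tilde\rho)=O(Z_1^2).
\]
On the other hand,
\[
\int_{Q_T}\tilde cw\theta=\frac{\tilde c(T)}2\int_\Omega w(T)^2-\frac12\int_{Q_T}\tilde c_t\,w^2+d\int_{Q_T}\tilde c\,|\nabla w|^2\ge(c_0\lambda_\Omega d-C)\|w\|^2,
\]
and the same bound holds for $\tilde w$. So \eqref{mono} yields $(c_0\lambda_\Omega d-C)Z_1^2\le0$. For large $d$ we conclude that $Z_1=0$, whence $Z=0$ and $\theta=0$. By \eqref{vfl} the extremal is homogeneous, a contradiction.
\end{proof}

\subsection{Problems with a small compliant population}

Fix $\cR>1$, $\eta>0$ and $\ual$, and let $T=\tau$ be large. The classes $\cC(\cR,\iota,\tau)$ increase with $\iota$, so in proving Theorem \ref{main}(b) we may assume
\begin{equation}\label{iota}
\iota=(1+\eta)\,r\,e^{-rT}/T.
\end{equation}
Set
\[
\vartheta=\frac{1+\eta/2}{1+\eta},\qquad t_1=T-\frac{\vartheta T}\cR,\qquad L=(1-\vartheta)T=t_1-r(T-t_1),\qquad\oka=2\tanh(T-t_1).
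\]
Then $0<L<t_1<T$. For small $\eps>0$, let $(\mathrm P_\eps)$ be the problem with
\begin{gather*}
\beta=1,\qquad\delta=\onu=\eps^2,\qquad\gamma=1-\eps^2,\qquad b=\eps^2\cR,\qquad\omu=\oka/\cR,\\
\lambda_1=1,\qquad\lambda_2=1/\eps,\qquad\zeta_1=\zeta_3=\eps^3,\qquad\zeta_2=\cR^2/2,\\
y_0=\big(\eps(1-\iota^2),\ \eps\iota^2,\ 0,\ (\cR-\eps)(1-\iota),\ (\cR-\eps)\iota,\ 0\big).
\end{gather*}
It belongs to $\cC(\cR,\iota,\tau)$ for all $d,\Omega,\xi,\alpha_0$, and $Y\equiv\cR$. We shall choose first $T$, then $\eps$, and finally $d$.

For a homogeneous extremal of $(\mathrm P_\eps)$ put $s=S/\eps$, $i=I/\eps$, $\omega=N/\eps$, $\hat G=\eps G$ and $K=S^*P^*$. With $T$ fixed, $\dot\omega\le C\eps$, so $s,i,\omega$ are bounded as $\eps\to0$. The first four equations of \eqref{red} then bound $\phi,\phi^*,\psi,\psi^*$. It follows that
\begin{equation}\label{WW}
W=\omega\hat G+O(\eps),\qquad\eps W^*=N^*\hat G+O(\eps),
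\end{equation}
and the last equation of \eqref{red} bounds $\hat G$. Up to errors $O(\eps)$, equations \eqref{sys}, \eqref{min} and \eqref{red} become
\begin{equation}\label{lim}
\begin{aligned}
\dot S^*&=-S^*I^*,&-\dot\phi^*&=I^*P^*,\\
\dot I^*&=(S^*-1)I^*,&-\dot\psi^*&=1+K-\psi^*,\\
\dot s&=-asI^*-\kappa s,&-\dot\phi&=aI^*P+\kappa(\phi^*-\phi),\\
\tfrac{d}{dt}i&=asI^*-(1+\kappa)i,\qquad&-\dot\psi&=1+aK-\psi+\kappa(\psi^*-\psi),\\
\dot\omega&=-\kappa\omega,&-\tfrac{d}{dt}\hat G&=1-\kappa\hat G,\qquad\kappa=\Pi_{[0,\oka]}(\oka-2\omega\hat G).
\end{aligned}
\end{equation}
With $\sigma_0=sI^*P+iK$, the definitions and \eqref{c} give
\begin{equation}\label{ABc}
A=\eps^2\big(siP+O(\eps)\big),\qquad B,\sigma=\eps\big(\sigma_0+O(\eps)\big),\qquad c=\eps\big(sI^*(K-I^*P)+O(\eps)\big).
\end{equation}

Take any sequence of homogeneous extremals with $\eps\to0$. Along a subsequence, the ten unknowns of \eqref{lim} converge uniformly and $a$ converges weakly-$*$. We call the result a \emph{limit extremal}. It solves \eqref{lim} exactly. Its adjoint variables vanish at $T$, and
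\[
(S^*,I^*,s,i,\omega)(0)=\big(\cR(1-\iota),\ \cR\iota,\ 1-\iota^2,\ \iota^2,\ 1\big).
\]
In particular $0<s\le1$, $i>0$ and $0<I^*\le\cR$. By \eqref{ABc} and (II),
\begin{equation}\label{off}
a=0\quad\text{a.e.\ on }\{\sigma_0>0\}.
\end{equation}

\begin{lem}\label{limit}
Let $m_0=2\cR-1$ and $\cL=\partial_t^2+(m_0-1)\partial_t-m_0$. There are $T_0$ and $C_0$, depending only on $\cR,\eta,\ual$, such that for $T\ge T_0$ every limit extremal has the following properties.
\begin{itemize}
\item[(i)] $K>0$ on $[0,T)$, and $2\omega\hat G>\oka$ on $[0,L]$.
\item[(ii)] The function $\Sigma=\sigma_0/I^*$ satisfies $|\Sigma|<C_0$ on $[0,L]$.
\item[(iii)] On $[0,L]$, differentiating along \eqref{lim} with $a$ as a free variable gives $\cL\Sigma=\Gamma_0-a\Gamma_1$, where $\Gamma_0,\Gamma_1$ are continuous and
\begin{equation}\label{Gam}
\Gamma_0>\eta/2,\qquad\Gamma_0-\oa\Gamma_1<-\eta/2.
\end{equation}
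\end{itemize}
\end{lem}

\begin{proof}
In this proof constants do not depend on $T$.

\emph{Step 1: loss of compliance.} The function $\tilde\kappa=\oka-2\omega\hat G$ has derivative $2\omega>0$, and $\tilde\kappa(T)=\oka$. So $\kappa=\max(\tilde\kappa,0)$, and $2\omega+\kappa^2/2$ is constant. If $\tilde\kappa(0)\ge0$, then $\dot\kappa\ge2-\kappa^2/2$, and so $\kappa(T)\ge2\tanh T>\oka$, which is false. Hence $\tilde\kappa$ has a unique zero $t'>0$, after which $\kappa=2\tanh(t-t')$. The terminal value forces $t'=t_1$. Therefore
\[
\tilde\kappa<0,\ \ \kappa=0,\ \ \omega=1\quad\text{on }[0,t_1),\qquad\quad\omega=\cosh^{-2}(t-t_1)\quad\text{on }[t_1,T].
\]

\emph{Step 2: the noncompliant population.} We have $I^*\le\cR\iota e^{rt}$, and thus $0\le\cR-S^*\le C\iota e^{rt}$. By \eqref{iota}, the functions $I^*$ and $\cR-S^*$ are $O(1/T)$ in both $L^\infty(0,T)$ and $L^1(0,T)$. Consequently $I^*=\cR\iota e^{rt}(1+O(1/T))$.

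Put $h=1+K-\psi^*$. From \eqref{lim},
\[
\dot\psi^*=-h,\qquad\dot K=-S^*h,\qquad\dot h=-(S^*-1)h,\qquad h(T)=1.
\]
So $h=I^*(T)/I^*>0$, and $K>0$ before $T$. This completes (i). Moreover,
\begin{equation}\label{hK}
h=e^{r(T-t)}(1+O(1/T)),\qquad K=\cR E_r(T-t)(1+O(1/T)),\qquad\psi^*\le Ce^{r(T-t)}.
\end{equation}
Hence $-\dot\phi^*=I^*K/S^*=r^{-1}\cR\iota(e^{rT}-e^{rt})(1+O(1/T))$. By \eqref{iota},
\begin{equation}\label{phistar}
\dot\phi^*=O(1/T),\qquad\phi^*(t)=(1+\eta)\cR\,\frac{T-t}T+O(1/T).
\end{equation}

\emph{Step 3: the value of $\phi$.} The equations give $\psi^*,\phi^*\ge0$, then $\psi\ge0$, and then $\phi\ge0$. By \eqref{off}, $P\le0$ a.e.\ where $a>0$. So $aI^*P\le0$, and $\phi\le\max\phi^*\le C_1$ for a constant $C_1\ge1$. Since $P\ge-\phi$, the $L^1$ norm of $aI^*P$ is $O(1/T)$. Now $-\frac d{dt}(\omega\phi)=\omega aI^*P-\dot\omega\phi^*$ and $\int_{t_1}^T\omega\le1$. For $t\le t_1$, integration by parts and \eqref{phistar} give
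\begin{equation}\label{phi}
\phi(t)=\phi^*(t_1)+\int_{t_1}^T\omega\dot\phi^*+O(1/T)=1+\frac\eta2+O(1/T).
\end{equation}
Also $s=1+O(1/T)$ on $[0,t_1]$.

\emph{Step 4: the bound on $\Sigma$.} We have $-\frac d{dt}(\psi^*-\psi)=(1-a)K-(1+\kappa)(\psi^*-\psi)$, so $\psi\le\psi^*$. By \eqref{hK}, $\psi(t_1)\le Ce^{r(T-t_1)}$. Where $\psi>C_1$ in $[0,t_1]$, we have $P>0$, hence $a=0$ and $\dot\psi=\psi-1\ge\psi-C_1$. Thus $e^{-t}(\psi-C_1)_+$ is nondecreasing on $[0,t_1]$, and there
\[
\psi(t)\le C_1+Ce^{t-t_1+r(T-t_1)}=C_1+Ce^{t-L}.
\]
Next put $X=iK/I^*$, so that $\Sigma=sP+X$. On $[0,t_1]$,
\begin{equation}\label{X}
\dot X=asK-mX,\qquad m=S^*(1+h/K)>0.
\end{equation}
We have $X(0)\le C\iota e^{rT}\le1$ for large $T$. Where $X>C_1$ we have $\Sigma>0$, so $a=0$ and $X$ decreases. Hence $0\le X\le C_1$ on $[0,t_1]$. This proves (ii).

\emph{Step 5: the equation for $\Sigma$.} On $[0,L]$ we have $\kappa=0$, and \eqref{lim} gives $\frac d{dt}(sP)=s(\psi-1)-asK$. With \eqref{X},
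\[
\dot\Sigma=s(\psi-1)-mX,\qquad\ddot\Sigma=s(\psi-1)+(m^2-\dot m)X-as\big[(1+m)K+I^*(\psi-1)\big].
\]
Therefore $\cL\Sigma=\Gamma_0-a\Gamma_1$ with
\[
\Gamma_0=m_0s(\phi-1)+\big[(m-m_0)(m+1)-\dot m\big]X,\qquad\Gamma_1=s\big[(1+m)K+I^*(\psi-1)\big].
\]
On $[0,L]$ we have $T-t\ge\vartheta T$, so \eqref{hK} gives $h/K=r/\cR+O(1/T)$. Then
\[
\frac d{dt}\frac hK=\frac hK\Big(S^*\frac hK-S^*+1\Big)=O(1/T).
\]
Since $\dot S^*=O(1/T)$, we get $m=m_0+O(1/T)$ and $\dot m=O(1/T)$. By \eqref{phi}, $\Gamma_0=m_0\eta/2+O(1/T)$, where $m_0>1$. Finally, $\Gamma_1\to\infty$ uniformly on $[0,L]$ as $T\to\infty$, by \eqref{hK}. This proves \eqref{Gam}.
\end{proof}

Put $c_*=\eta/(2(2+m_0))$ and $t_*=\sqrt{C_0/c_*}$. Choose $\tau_0\ge T_0$ with $(1-\vartheta)\tau_0>2t_*$, and fix $T\ge\tau_0$.

\begin{lem}\label{chatter}
For all small $\eps$, every homogeneous extremal of $(\mathrm P_\eps)$ satisfies \eqref{tri}, and
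\[
0<a<\oa,\quad q=\oa a\qquad\text{a.e.\ on }[t_*,L-t_*].
\]
\end{lem}

\begin{proof}
If not, there is a sequence of counterexamples with $\eps\to0$ that converges to a limit extremal. We mark the members of the sequence with a subscript $\eps$. Unmarked functions belong to the limit.

\emph{Step 1: condition \eqref{tri}.} By \eqref{red}, $-\dot P_\eps=1+O(T-t)$ uniformly in $\eps$. So there is $t_2\in(L,T)$ such that $P_\eps\ge0$, and hence $A_\eps>0$, on $[t_2,T]$. On $[0,t_2]$ we have $iK\ge2c_1$ for some $c_1>0$. We divide $[0,t_2]$ into two compact sets.

Where $P\ge-c_1/\cR$, we have $\sigma_0\ge c_1$. There \eqref{ABc} gives $B_\eps,\sigma_\eps>0$ for small $\eps$. Where $P\le-c_1/\cR$, we have $siP<0$ and $sI^*(K-I^*P)>0$. There \eqref{ABc} gives $A_\eps<0<c_\eps$. This proves \eqref{tri}. By (II) and (III) it also shows that, a.e.\ on $[0,L]$,
\begin{equation}\label{switch}
q_\eps=\oa a_\eps,\qquad a_\eps=0\ \text{ if }\sigma_\eps>0,\qquad a_\eps=\oa\ \text{ if }\sigma_\eps<0.
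\end{equation}

\emph{Step 2: an equation for $\sigma_\eps$.} By Lemma \ref{limit}(i), \eqref{min} and \eqref{WW}, we have $\mu_\eps=\omu$ and $\nu_\eps=\eps^2$ on $[0,L]$ for small $\eps$. So $\kappa_\eps=0$ there. By \eqref{switch}, the vector $\mathbf x=(s,i,S^*,I^*,\phi,\psi,\phi^*,\psi^*)_\eps$ solves a closed system
\[
\dot{\mathbf x}=V_0(\eps,\mathbf x)+a_\eps V_1(\eps,\mathbf x)\quad\text{on }[0,L].
\]
The fields $V_0,V_1$ and the function $\hat\sigma=\sigma/\eps$ are polynomials in $(\eps,\mathbf x)$. At $\eps=0$ they reduce to \eqref{lim} with $\kappa=0$ and to $\sigma_0$.

In unscaled variables, $\sigma=S(\oa I+I^*)P+S^*IP^*+\text{const}$. By \eqref{sys} and \eqref{red}, $V_1$ is the Hamiltonian vector field of $\sigma$ for the conjugate variables $(S,I,S^*,I^*)$ and $(\phi,\psi,\phi^*,\psi^*)$. Viewing vector fields as derivations, we thus have $V_1\hat\sigma=0$. The first two time derivatives of $\hat\sigma$ are therefore $V_0\hat\sigma$ and $V_0^2\hat\sigma+a_\eps V_1V_0\hat\sigma$.

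Put $\Sigma_\eps=\sigma_\eps/(\eps I^*)$, where $I^*$ is the smooth positive limit function. Then $\Sigma_\eps\in W^{2,\infty}(0,L)$ and
\[
\cL\Sigma_\eps=\Gamma_{0,\eps}-a_\eps\Gamma_{1,\eps}.
\]
Here $\Sigma_\eps,\Gamma_{0,\eps},\Gamma_{1,\eps}$ are continuous functions of $(t,\eps,\mathbf x)$. They converge uniformly to $\Sigma,\Gamma_0,\Gamma_1$, because the computation in Lemma \ref{limit}(iii) is the case $\eps=0$ of this one. For small $\eps$ we get $|\Sigma_\eps|<C_0$, and \eqref{Gam} holds for $\Gamma_{0,\eps},\Gamma_{1,\eps}$. By \eqref{switch},
\begin{equation}\label{convex}
\cL(\pm\Sigma_\eps)>\eta/2\quad\text{a.e.\ on }\{\pm\Sigma_\eps>0\}.
\end{equation}

\emph{Step 3: $\sigma_\eps$ vanishes on an interval.} Fix $t_0\in[t_*,L-t_*]$ and let $p(t)=c_*(t-t_0)^2$. Then $p\ge C_0$ at $0$ and $L$, and
\[
\cL p=c_*\big[2+2(m_0-1)(t-t_0)-m_0(t-t_0)^2\big]\le c_*(2+m_0)=\eta/2.
\]
Suppose that $f=\pm\Sigma_\eps-p$ is positive somewhere, and let $\mathcal I$ be a component of $\{f>0\}$. Then $f$ vanishes at both ends of $\mathcal I$, and $\cL f>0$ a.e.\ on $\mathcal I$ by \eqref{convex}. This is impossible, since
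\[
\int_{\mathcal I}f\,\cL f=-\int_{\mathcal I}\big(\dot f^2+m_0f^2\big)<0.
\]
So $|\Sigma_\eps|\le p$, and $\Sigma_\eps(t_0)=0$. Thus $\Sigma_\eps$ vanishes on $[t_*,L-t_*]$. There $a_\eps=\Gamma_{0,\eps}/\Gamma_{1,\eps}\in(0,\oa)$ a.e., and $q_\eps=\oa a_\eps$. The members of our sequence therefore satisfy the conclusion for small $\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix $\Omega,\xi,\alpha_0$. Choose $\eps$ by Lemma \ref{chatter}, and then $d$ by Lemma \ref{homog}. By Theorem \ref{pmp}, every relaxed minimizer of $(\mathrm P_\eps)$ gives an extremal, and this extremal is homogeneous. So
\[
q-a^2=a(\oa-a)>0\quad\text{a.e.\ on }\Omega\times(t_*,L-t_*),
\]
and the minimizer is not ordinary. By Proposition \ref{relax}, an optimal control would be a relaxed minimizer. Hence none exists.

It remains to equalize the control weights. Multiply $y$ and $b$ by a constant $k>0$, and divide $\beta,\omu,\mu,\lambda_1,\lambda_2$ by $k$. This gives an equivalent problem in the same class, with $\zeta_2$ replaced by $k^2\zeta_2$ and with $\zeta_1,\zeta_3$ unchanged. Take $k^2=\eps^3/\zeta_2$.
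\end{proof}

In these examples the best relaxed policy mixes $\alpha=\ual$ and $\alpha=1$ for a time $(1-\vartheta)T-O(1)$, although the control cost is strictly convex. The parameters are extreme: the diffusion is large, the compliant population is small, and the NPI is cheap. Their purpose is to show that Theorem \ref{main}(a) is asymptotically the best possible statement in terms of $\cR$, $\iota$ and $\tau$ alone.

\section{Conclusion \& Future Work}\label{sec:end}

For arbitrary diffusion coefficients and continuous costs, the problem of \cite{BPW} has a relaxed solution. For equal coefficients and the costs \eqref{g}, \eqref{ell}, we gave a criterion for an ordinary solution that does not involve the weights or the dynamics of noncompliance. When $\cR>1$, it determines the critical horizon up to an error that vanishes with the initial prevalence.

Three questions remain. First, Corollary \ref{crit} describes the worst problem in a class. It does not decide existence for a given problem beyond the critical horizon, such as the one simulated in \cite{BPW}. Second, we do not know whether the condition $\Theta<1$ can be dropped when $\cR\le1$. Third, for general unequal diffusion coefficients the first four equations of \eqref{red} no longer close. In that case we have only Proposition \ref{small}, and a criterion independent of the weights would need a different argument.

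\end{document}
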